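# A Short Proof of Uniform in Bandwidth Consistency for Smooth Varying Coefficient Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the kernel least squares estimator of a smooth varying coefficient model is strongly consistent on compact sets, uniformly in the bandwidth. The setting is that of Escanciano and Jacho-Chávez (2009): i.i.d. data, a continuous and nondegenerate design, and a bounded, compactly supported kernel whose translates and dilates form a pointwise measurable class with polynomial covering numbers. The proof symmetrizes a product of linear factors, and then needs only Markov's inequality and the Borel–Cantelli lemma. Under their conditional moment assumption it yields their theorem, with a wider range of bandwidths, and any moment of order above one suffices. For bounded data it yields consistency when the smallest bandwidth $a_n$ satisfies $na_n/\log n\to\infty$. An example shows that this cannot be relaxed to the endpoint $c\log n/n$ printed in their statement.

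## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i\ge1$, be independent copies of a random vector $(Y,X,Z)$ in $\mathbb R\times\mathbb R^p\times\mathbb R^d$ that follows the varying coefficient model (Hastie and Tibshirani, 1993)

$$Y=X^\top\beta(Z)+\varepsilon,\qquad E[X\varepsilon\mid Z]=0. \tag{1.1}$$

Thus $\beta(z)=E[XX^\top| Z=z]^{-1}E[XY| Z=z]$ wherever the inverse exists. Li et al. (2002) studied the estimator

$$\hat\beta_h(z)=\Big\{\sum_{i=1}^nX_iX_i^\top k_{z,h}(Z_i)\Big\}^{-1}\sum_{i=1}^nX_iY_i\,k_{z,h}(Z_i),\qquad k_{z,h}(x):=K\Big(\frac{z-x}{h^{1/d}}\Big).$$

Here $h>0$ is the bandwidth, and $K$ is a measurable kernel, possibly signed or discontinuous, with

$$\int K(u)\,du=1,\qquad \kappa:=\sup_u|K(u)|<\infty,\qquad K=0\ \text{ outside }[-\tfrac12,\tfrac12]^d. \tag{1.2}$$

Fix a compact set $I\subset\mathbb R^d$ and write $\|f\|_I=\sup_{z\in I}|f(z)|$. Theorem 2 of Escanciano and Jacho-Chávez (2009) gives conditions for

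$$\sup_{a_n\le h\le b_n}\|\hat\beta_h-\beta\|_I\to0\quad\text{almost surely (a.s.)}, \tag{1.3}$$

a property that allows $h$ to be chosen from the data. They deduce it from Proposition 2 of Einmahl and Mason (2005). That proposition rests on Talagrand's inequality, an entropy bound for expected suprema, and dyadic blocking of both sample sizes and bandwidths; see also Dony et al. (2006).

This note proves (1.3) from first principles, under the assumptions collected before Theorem 1 below. It does not recover the convergence rates of Einmahl and Mason, which (1.3) does not require. One correction to the original statement is needed. For bounded data it allows $a_n=c\log n/n$, and at that endpoint (1.3) can fail for every $c>0$ (Proposition 3.1). We prove the bounded case under $na_n/\log n\to\infty$, which is the condition used in the original proof.

The only tool is Lemma 2.1, a relative deviation bound. Bounds of this kind are due to Haussler (1992), Pollard (1995) and Bartlett and Lugosi (1999). Their classical proofs symmetrize a tail probability, using a separate estimate for the second sample, and then apply an exponential inequality. The closest recent work is Portier (2026), who treats VC-subgraph classes and univariate density estimators at all bandwidths, by means of a convexity lemma for self-normalized exponentials and a sub-Gaussian bound. Related symmetrization arguments appear in Panchenko (2003), Catoni (2004) and Li, Han and Jun (2026, Lemma 21).

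The simplification here is to symmetrize the product $\prod_i\{1+\theta(g(V_i)-Eg)\}$ itself. Its factors are linear, so the averages over the second sample and over the random signs are both computed exactly. No convexity lemma or sub-Gaussian estimate is needed. The ingredients are old. The second sample comes from Vapnik and Chervonenkis (1971). Random signs and covers of the sample are used as in Pollard (1984, Chapter II), who also applies them to kernel estimators. The product, together with $\log(1+x)\ge x-x^2$, comes from the betting proof of the strong law in Shafer and Vovk (2001, Chapter 3). The contribution of this note is their combination.

## 2 Theoretical Framework

Let $\mathcal K=\{k_{z,h}:z\in\mathbb R^d,\ h>0\}$. We assume that $\mathcal K$ is *pointwise measurable*: each of its members is the pointwise limit of a sequence from a fixed countable subclass $\mathcal K_0$. We also assume that, for some $C,\nu>0$ and every finitely supported probability measure $Q$,

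$$N(\epsilon\kappa,\mathcal K,L_2(Q))\le C\epsilon^{-\nu},\qquad0<\epsilon<1, \tag{2.1}$$

where $N(r,\mathcal K,L_2(Q))$ is the least number of $L_2(Q)$-balls of radius $r$ that cover $\mathcal K$.[^1]

Take $\epsilon=(2n)^{-2}$, and let $Q$ be the empirical measure of $2n$ given points. A function of $L_2(Q)$-norm at most $\epsilon\kappa$ is bounded at each of these points by $\sqrt{2n}\,\epsilon\kappa\le\kappa/n$. Hence

$$\text{on any $2n$ points, each }k\in\mathcal K\text{ is uniformly within }\kappa/n\text{ of one of at most }C(2n)^{2\nu}\text{ functions.} \tag{2.2}$$

These functions may be clipped to $[-\kappa,\kappa]$. This is our only use of (2.1).

**Lemma 2.1.** *Let $V_1,\dots,V_n$ be i.i.d., let $\mathcal G$ be a countable class of measurable $[0,1]$-valued functions, and write $Eg=Eg(V_1)$. Suppose that, on any $2n$ points, each $g\in\mathcal G$ is uniformly within $1/n$ of one of at most $N$ functions with values in $[0,1]$, which may depend on the points. Let $0<\lambda\le1/2$ and $t>0$. Then, with probability at least $1-2Ne^{1-t}$,*

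$$\Big|\sum_{i=1}^n\{g(V_i)-Eg\}\Big|\le4\lambda nEg+\frac{2t}{\lambda}\qquad\text{for all }g\in\mathcal G.$$

*Proof.* Let $(V_i')$ be an independent copy of the sample, and let $(\sigma_i)$ be independent fair signs, independent of both samples. For $\theta=\pm\lambda$,

$$\begin{aligned}
E\sup_g\prod_{i=1}^n\{1+\theta(g(V_i)-Eg)\}
&\le E\sup_g\prod_{i=1}^n\{1+\theta(g(V_i)-g(V_i'))\}\\
&=E\sup_g\prod_{i=1}^n\{1+\theta\sigma_i(g(V_i)-g(V_i'))\}\ \le\ eN.
\end{aligned} \tag{2.3}$$

The first step holds because the first product is the expectation of the second over $(V_i')$. The second step holds because exchanging $V_i$ with $V_i'$ preserves the joint law. For the third, fix the $2n$ points and their approximating functions $g_j$. All factors are positive and $2\lambda/n\le1/n$, so the supremum is at most

$$\sum_{j}\prod_{i=1}^n\Big\{1+\frac1n+\theta\sigma_i(g_j(V_i)-g_j(V_i'))\Big\}.$$

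Each of these products has average $(1+1/n)^n\le e$ over the signs. This proves (2.3).

By Markov's inequality, outside an event of probability at most $2Ne^{1-t}$, the first product in (2.3) is at most $e^t$ for all $g$ and both values of $\theta$. Put $D=\sum_i\{g(V_i)-Eg\}$ and take logarithms. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(g-Eg)^2\le g+Eg$,

$$\lambda|D|\le t+\lambda^2\sum_{i=1}^n\{g(V_i)+Eg\}\le t+\tfrac12\lambda|D|+2\lambda^2nEg.$$

Solving for $|D|$ completes the proof. ∎

## 3 Main Consistency Result

Let $J$ be the closed $\eta$-neighborhood of $I$, for some $\eta>0$. Suppose that $Z$ has a density $f_Z$, and that

$$f_Z,\qquad A(z):=f_Z(z)E[XX^\top|Z=z],\qquad B(z):=f_Z(z)E[XY|Z=z]\quad\text{are continuous on }J. \tag{3.1}$$

Let $F$ be the largest absolute value among the entries of $XX^\top$ and $XY$. We assume one of the following two conditions, and define a truncation level $T_n$ accordingly:

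$$F\,\mathbf 1\{Z\in J\}\le M\ \text{ a.s. for some }M>0,\qquad T_n:=M; \tag{3.2}$$

$$\alpha:=\sup_{z\in J}E[F^s|Z=z]<\infty\ \text{ for some }s>1,\qquad T_n:=n^{1/s}. \tag{3.3}$$

Let $0<a_n\le b_n$ satisfy

$$b_n\to0,\qquad \frac{na_n}{T_n\log n}\to\infty. \tag{3.4}$$

Below, "uniformly" means uniformly in $z\in I$ and $a_n\le h\le b_n$. We take $n$ so large that each such $k_{z,h}$ vanishes outside a cube of volume $h$ contained in $J$.

Let $\xi$ be one entry of $XX^\top$ or $XY$, multiplied by $\mathbf 1\{Z\in J\}$, and let $\mu$ be the matching entry of $A$ or $B$. We show in three steps that, a.s.,

$$\frac1{nh}\sum_{i=1}^n\xi_i\,k_{z,h}(Z_i)\to\mu(z)\quad\text{uniformly.} \tag{3.5}$$

*Truncation.* Put $\xi^{(n)}=\xi\,\mathbf 1\{|\xi|\le T_n\}$. Under (3.2), $\xi^{(n)}=\xi$ a.s. Under (3.3), $\sum_iP(|\xi_i|>i^{1/s})\le E|\xi|^s\le\alpha$, so a.s. only finitely many $|\xi_i|$ exceed $T_i$. Since $T_n\uparrow\infty$, it follows that $\max_{i\le n}|\xi_i|\le T_n$ for all large $n$. In both cases we may therefore replace $\xi_i$ by $\xi_i^{(n)}$ in (3.5).

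*The mean.* By (1.2) and the uniform continuity of $\mu$ on $J$,

$$h^{-1}E[\xi\,k_{z,h}(Z)]-\mu(z)=\int_{[-1/2,1/2]^d}\{\mu(z-h^{1/d}u)-\mu(z)\}K(u)\,du\to0\quad\text{uniformly.}$$

Replacing $\xi$ by $\xi^{(n)}$ changes nothing under (3.2). Under (3.3) it changes the left side by at most $\kappa\|f_Z\|_J\,\alpha T_n^{1-s}\to0$, because $|\xi-\xi^{(n)}|\le T_n^{1-s}F^s$.

*The deviation from the mean.* Fix $\lambda\in(0,1/2]$. Consider the two classes of functions of $V=(Y,X,Z)$ formed by the positive parts and by the negative parts of

$$\xi^{(n)}k(Z)/(\kappa T_n),\qquad k\in\mathcal K_0.$$

Since $|\xi^{(n)}|\le T_n$, (2.2) shows that both satisfy the hypothesis of Lemma 2.1 with $N=C(2n)^{2\nu}$. With $t=(2\nu+2)\log n$, the exceptional probabilities are $O(n^{-2})$. Add the two bounds and apply the Borel–Cantelli lemma. Almost surely, for all large $n$ and all $k\in\mathcal K_0$,

$$\Big|\sum_{i=1}^n\xi_i^{(n)}k(Z_i)-nE[\xi^{(n)}k(Z)]\Big|\le4\lambda nE|\xi\,k(Z)|+\frac{8(\nu+1)\kappa}{\lambda}\,T_n\log n. \tag{3.6}$$

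By dominated convergence, (3.6) extends on the same event to all $k\in\mathcal K$, that is, to all locations and bandwidths at once.

Take $k=k_{z,h}$ and divide by $nh$. The first term on the right is then at most $4\lambda L$, where $L:=\kappa\sup_{x\in J}f_Z(x)E[F|Z=x]<\infty$. The second tends to zero uniformly, by (3.4). Letting $\lambda\to0$ along a sequence proves (3.5).

It remains to invert. Let $\hat A$ and $\hat B$ be the two sums defining $\hat\beta_h(z)$, each divided by $nh$. By (3.5), a.s. they converge uniformly to $A$ and $B$. Suppose that $A$ is positive definite on $I$. By continuity and compactness, its eigenvalues on $I$ are at least some $\rho>0$, and $\beta=A^{-1}B$ is bounded there. Hence, for all large $n$, every $\hat A$ is invertible with $\|\hat A^{-1}\|\le2/\rho$, and

$$\hat\beta_h-\beta=\hat A^{-1}\{(\hat B-B)-(\hat A-A)\beta\}\to0\quad\text{uniformly.}$$

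This completes the proof of the theorem below, whose hypotheses we now collect.

**Assumption (K).** The kernel satisfies (1.2), and $\mathcal K$ is pointwise measurable and obeys (2.1).

**Assumption (D).** The continuity condition (3.1) holds, and $A(z)$ is positive definite for each $z\in I$.[^2]

**Theorem 1.** *Let the observations be i.i.d., let Assumptions (K) and (D) hold, and let $0<a_n\le b_n\to0$. Suppose that either*

*(i) the bound (3.2) holds and $na_n/\log n\to\infty$, or*

*(ii) the moment condition (3.3) holds for some $s>1$, and $n^{1-1/s}a_n/\log n\to\infty$.*

*Then, almost surely, $\hat\beta_h(z)$ is defined for all $z\in I$ and $h\in[a_n,b_n]$ once $n$ is large, and*

$$\sup_{a_n\le h\le b_n}\|\hat\beta_h-\beta\|_I\to0.$$

Part (ii) contains the moment case of Escanciano and Jacho-Chávez (2009, Theorem 2). There $s>2$ and $a_n=c(\log n/n)^{1-2/s}$ for an arbitrary $c>0$, so that

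$$n^{1-1/s}a_n/\log n=c\,n^{1/s}(\log n)^{-2/s}\to\infty.$$

Part (i) is their bounded case under their condition (3.1). If their density assumption is read as positivity on all of $\mathbb R^{1+p}\times J$, the bounded case cannot occur, and part (ii) covers their whole theorem. If it is read so as to admit bounded data, the printed endpoint $c\log n/n$ must be corrected, as the next result shows. This result plays no part in the proof of Theorem 1.

**Proposition 3.1.** *Let $p=d=1$, $K=\mathbf 1_{[-1/2,1/2]}$, $I=[-1,1]$ and $\eta=1/2$. Let $X,Y,Z$ be independent, with $Z$ uniform on $[-2,2]$. Let $X$ and $Y$ have continuous densities with supports $[1,2]$ and $[-1,1]$, the latter symmetric. Then (K), (D) and (3.2) hold, and $\beta=0$. For every $c>0$ there is a $\delta>0$ such that, with $h=c\log n/n$,*

$$P\{\hat\beta_h(z)>\delta\text{ for some }z\in I\}\to1.$$

*Proof.* The class $\mathcal K$ consists of the indicators of closed intervals. Intervals with rational endpoints give pointwise measurability, and intervals with endpoints at quantiles of $Q$ give (2.1). The other hypotheses are immediate.

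Choose $\tau\in(0,1)$ so that $\pi:=P(Y<-\tau)$ satisfies $0<\pi<\min(1/2,1/c)$. Call observation $i$ *low* if $Y_i<-\tau$. Place $\lfloor1/h\rfloor$ disjoint closed intervals of length $h$ in $I$, and let $R$ count those containing the $Z_i$ of no low observation. With $q=\pi h/4$,

$$ER=\lfloor1/h\rfloor(1-q)^n=n^{1-c\pi/4+o(1)}\to\infty.$$

Two given intervals are both counted with probability $(1-2q)^n\le(1-q)^{2n}$. Hence $\operatorname{Var}R\le ER$, and $P(R\ge1)\to1$ by Chebyshev's inequality.

Condition on the indices and values of the low observations, and select the first counted interval. The remaining observations are conditionally i.i.d., with the law of $(Y,X,Z)$ given $Y\ge-\tau$. With probability tending to one there are at least $n/2$ of them. The number falling in the selected interval is then binomial with mean at least $nh/8\to\infty$. By the weak law of large numbers, $\hat\beta_h$ at the center of that interval converges in probability to

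$$E[X]\,E[Y\mid Y\ge-\tau]\big/E[X^2]>0.$$

Take $\delta$ to be half of this limit. ∎

Theorem 1 applies directly to data-driven bandwidths, including local ones. Under its assumptions, if a.s. $a_n\le\hat h_n(z)\le b_n$ for all $z\in I$ and all large $n$, then

$$\sup_{z\in I}|\hat\beta_{\hat h_n(z)}(z)-\beta(z)|\to0\quad\text{a.s.}$$

For example, let $d=1$ and $\hat h_n=\hat c_nn^{-1/5}$, where $\hat c_n$ converges a.s. to a positive constant. Under (K) and (D), this plug-in rule is covered as soon as (3.3) holds for some $s>5/4$.

[^1]: Using the constant envelope $\kappa$ loses nothing. Suppose the bound holds for radii $\epsilon\sqrt{Q(G^2)}$, where $G$ is any finite measurable envelope of $\mathcal K$. Choose $r$ so that $\{G\le r\}$ has positive Lebesgue measure. By the Lebesgue density theorem, this set contains a translated and dilated copy of every finite set. Since $\mathcal K$ is invariant under translations and dilations, (2.1) follows with the constant $C(r/\kappa)^\nu$.

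[^2]: Escanciano and Jacho-Chávez assume that $f_Z$ and the two conditional moments are continuous on $J$ (see the derivation in their Section 3), which gives (3.1). They state positive definiteness almost surely, but also ask for a continuous and positive joint density $f$ of $(Y,X,Z)$. If $f$ is continuous and positive on $U\times J$ for even one closed ball $U$, then for $v\ne0$ we have $v^\top A(z)v\ge\int_U(v^\top x)^2f(y,x,z)\,dy\,dx>0$. This holds for almost every $z\in J$, and hence by continuity for every $z\in I$. Our proof does not need a joint density.
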